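# Duality and uniqueness for almost every matrix in complex programming

Claude

*Autonomous unpublished manuscript*

Uniqueness and duality theorems are obtained for the problem

$$\text{minimize}\quad \Phi(z)+\Psi(Az-b),\qquad z\in\mathbb C^n,$$

where $\Phi$ and $\Psi$ are arbitrary closed proper convex functions. Once they are fixed, almost every complex matrix $A$ has the following property for all $b$ at once: there is at most one optimal solution, unless the two terms can be minimized simultaneously. Likewise, for fixed constraint sets and almost every $A$, the direct duality theorem of Mahajan and Vartak holds without its hypothesis whenever there is more than one feasible point. The exceptional set for uniqueness can have full Hausdorff dimension, and both assertions fail over the quaternions.

These results follow from a transversality theorem for convex functions. Its rank condition is necessary and sufficient for submersive smooth families of constant rank.

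## Introduction

In the duality theorems of Levinson [6] and Mond [8] the constraints are polyhedral, and no constraint qualification is needed. Mahajan and Vartak [7] admitted an arbitrary compact convex set into the constraints. Their direct duality theorem carries an extra hypothesis, which can fail for every nonzero matrix even when that set is a ball. We show that for almost every matrix the hypothesis can be dropped unless the feasible set is a single point (Theorem 3). We also prove the corresponding uniqueness theorem for arbitrary convex objectives and constraints (Theorem 2).

In real space, results of this kind go back to Ewald, Larman and Rogers [1], Larman and Rogers [5] and Zalgaller [16], who studied directions of segments on convex surfaces. Uniqueness for almost every real matrix and all right-hand sides was proved for the lasso by Tibshirani [13], and for least squares with a polyhedral norm penalty by Schneider and Tardivel [12]. Statements about almost every real matrix do not apply here, because the complex-linear maps form a null set among the real-linear ones.

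We attach to a smooth family of submanifolds an integer, its defect. The defect is $1$ for real matrices, $2$ for complex matrices and $4$ for quaternionic matrices. Theorem 1 shows that generic transversality to the singularities of a convex function holds up to defect $2$ and fails from defect $3$ on. Complex programming is thus the borderline case.

Two earlier results are closest to Theorem 1. The planar Morse–Sard theorem of Pavlica and Zajíček [9] is one instance of defect $2$; see also their related work [10]. Fu, Pokorný and Rataj [3] bound, in all dimensions, the covering numbers of the set of pairs formed by a segment direction and a normal. At defect $2$ such counting gives only a finite bound for the measure of the exceptional set. The additional gain needed to make it zero is Lemma 4.

## Notations and terminology

We write $\langle x,y\rangle=\operatorname{Re}x^Hy$ and $h_K(z)=\max\{\langle k,z\rangle\mid k\in K\}$. For a cone $S$, put $S^*=\{y\mid\langle y,s\rangle\ge0\text{ for all }s\in S\}$. For a function $u$, $u^*$ is its convex conjugate. The indicator function of a set $X$ is $\delta_X$, its Lebesgue outer measure is $|X|$, and $\mathbb B$ is the closed unit ball. The letter $C$ denotes constants which may change from line to line.

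As in [7], $K\subset\mathbb C^n$ and $M\subset\mathbb C^m$ are nonempty compact convex sets, and $S\subset\mathbb C^m$ and $T\subset\mathbb C^n$ are polyhedral cones. The function $f$ is analytic and $\operatorname{Re}f(z,\bar z)$ is convex. The real gradient of the latter is $\nabla f=\overline{\nabla_1f}+\nabla_2f$. The problems of [7] are the following.

PROBLEM P (Primal):

$$\text{minimize}\quad F(z)=\operatorname{Re}f(z,\bar z)+h_K(z)\qquad\text{subject to}\quad Az-b\in S-M,\quad z\in T.$$

PROBLEM D (Dual):

$$\begin{aligned}&\text{maximize}\quad \operatorname{Re}f(u,\bar u)-\langle\nabla f(u),u\rangle+\langle b,v\rangle-h_M(v)\\&\text{subject to}\quad -A^Hv+\nabla f(u)+k\in T^*\ \text{ for some }k\in K,\qquad v\in S^*.\end{aligned}$$

Problem P is a special case of the next problem, in which $\Phi$ and $\Psi$ are closed proper convex functions on $\mathbb C^n$ and $\mathbb C^m$. A point is feasible if the objective is finite there.

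PROBLEM Q:

$$\text{minimize}\quad\Phi(z)+\Psi(Az-b).$$

DEFINITION. A *family* in $\mathbb R^N=\mathbb R^a\times\mathbb R^{N-a}$ is a $C^\infty$ map $\Theta(w,y)\in\mathbb R^a$ whose partial derivative $D_w\Theta$ is everywhere surjective. It is defined on a nonempty open set of pairs $(w,y)$, where $w$ is a Euclidean parameter and $y\in\mathbb R^{N-a}$. Its members are the graphs of the maps $\Theta(w,\cdot)$. A triple $(w,y,\zeta)$ with $0\ne\zeta\in\mathbb R^a$ determines a point of a member and a normal vector there:

$$x=(\Theta(w,y),\,y),\qquad \nu=(\zeta,\,-D_y\Theta(w,y)^t\zeta).\tag{1}$$

The *defect* of the triple is $N-\operatorname{rank}D_w(x,\nu)$. The triple is *critical* for a convex function $\varphi$ on $\mathbb R^N$ if

$$\nu\in V_\varphi(x):=\operatorname{span}\big(\partial\varphi(x)-\partial\varphi(x)\big).$$

Neither notion changes when $\zeta$ is multiplied by a positive number.

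## Preliminary results

We shall use four known results.

RESULT 1 ([1]). The directions of the segments in the boundary of a closed convex subset of $\mathbb R^l$, $l\ge2$, form a null subset of the unit sphere. (The unbounded case follows by truncation.)

RESULT 2 ([11], Theorems 7.6, 7.17 and 11.34). Let the functions $u_j$ and $u$ be closed, proper and convex.

(a) If $u_j\ge0=u_j(0)$, a subsequence epi-converges to a function with the same properties.

(b) If $u_j$ epi-converges to $u$, then $u_j^*$ epi-converges to $u^*$, and $\liminf u_j(x_j)\ge u(x)$ whenever $x_j\to x$.

(c) If $\operatorname{dom}u$ has interior points, epi-convergence to $u$ is equivalent to pointwise convergence on a dense set. It implies locally uniform convergence on $\operatorname{int}\operatorname{dom}u$.

RESULT 3 ([2], Chapter 2). For finite convex functions $u,v$ and a Borel set $Y$, we have $|\partial(u+v)(Y)|\ge|\partial u(Y)|$.

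RESULT 4 ([4], Section 21.2). A coisotropic submanifold of a symplectic manifold is locally a linear subspace in suitable symplectic coordinates.

## Coverings for differences of convex functions

Fix $\psi:\mathbb R^d\to\mathbb R$, $d\ge1$, such that $\psi-|x|^2$ is convex. Call $g$ *dominated* if both $\psi+2g$ and $\psi-2g$ are convex. Our aim is a covering by sets on which the trapezoidal rule for $g$ is, on average, accurate beyond second order.

For dominated $g$ and $|s|\le1$, put $\psi_s=\psi+sg$. Both $\psi_s-\frac12\psi$ and $\frac32\psi-\psi_s$ are convex. Hence $\psi_s^*$ is finite and superlinear, and its gradient is $1$-Lipschitz.

Let $Z$ be the Borel set on which $\psi$ is differentiable. Every $\psi_s$ is differentiable there, with gradient continuous on $Z$. For $Y\subset Z$ we have $\nabla\psi_s(Y)=(\nabla\psi_s^*)^{-1}(Y)$. Thus $\mu(Y)=|\nabla\psi(Y)|$ defines a Borel measure on $Z$.

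For a scale $0<r\le1$, usually omitted from the notation, define

$$E_s(p)=\{h\mid\psi_s^*(p+h)+\psi_s^*(p-h)-2\psi_s^*(p)\le r^2\},\qquad E=E_0.$$

These are versions of the Macbeath regions used in [1]. They are symmetric convex bodies containing $r\mathbb B$. They depend continuously on $p$ and are uniformly bounded for bounded $p$. If $p\in\nabla\psi_s(Z)$, then $E_s(p)$ decreases to $\{0\}$ as $r\downarrow0$, because $\psi_s^*$ is affine on no segment centred at $p$.

LEMMA 1. *If $p'\in p+\frac12E(p)$, then $\frac14E(p)\subset E(p')\subset4E(p)$, and*

$$|\langle\nabla\psi^*(p')-\nabla\psi^*(p),h\rangle|\le2r^2\qquad\text{for }h\in E(p).$$

Proof. Put $h_0=p'-p$ and $\theta(h)=\psi^*(p+h)-\psi^*(p)-\langle\nabla\psi^*(p),h\rangle\ge0$. If $h\in E(p)$, then $h_0\pm h/2\in E(p)$, so $\theta(h_0\pm h/2)\le r^2$. By convexity this gives both $h/4\in E(p')$ and the gradient bound. If $h\in E(p')$, convexity gives

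$$\theta(h/2)+\theta(-h/2)\le\tfrac12\big(\theta(h_0+h)+\theta(h_0-h)\big)+\theta(-h_0)\le\tfrac12r^2+\theta(h_0)+\theta(-h_0)\le r^2.$$

Hence $h/2\in E(p)$. ∎

For $x\in Z$ and $p=\nabla\psi(x)$, the *cell* of $x$ is

$$\mathcal C(x)=\{x'\in Z\mid\nabla\psi(x')\in p+\tfrac12E(p)\}.$$

By John's theorem there is a symmetric positive definite matrix $B$ with $B\mathbb B\subset E(p)\subset\sqrt d\,B\mathbb B$. In particular $\|rB^{-1}\|\le\sqrt d$. Introduce normalized coordinates $X$ by $x'=x+r^2B^{-1}X$, and normalize functions by

$$\hat u(X)=r^{-2}\big[u(x')-u(x)-\langle\nabla u(x),x'-x\rangle\big].$$

Then $\nabla\hat u(X)=B^{-1}(\nabla u(x')-\nabla u(x))$. With $p_s=\nabla\psi_s(x)$, the conjugate of $\hat\psi_s$ is

$$\hat\psi_s^*(q)=r^{-2}\big[\psi_s^*(p_s+Bq)-\psi_s^*(p_s)-\langle x,Bq\rangle\big].\tag{2}$$

We also have

$$0\le\tfrac12\hat\psi\le\hat\psi_s\le\tfrac32\hat\psi,\qquad \hat\psi^*\le1\ \text{ on }B^{-1}E(p)\supset\mathbb B,\tag{3}$$

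$$\hat\psi^*(q)+\hat\psi^*(-q)\ge|q|/\sqrt d\qquad\text{for }|q|\ge\sqrt d.\tag{4}$$

LEMMA 2. *On $\mathcal C(x)$ the quantities $X$, $\hat\psi$, $\nabla\hat\psi$, $\hat g$ and $\nabla\hat g$ are bounded by a constant depending only on $d$.*

Proof. The vector $q=\nabla\hat\psi(X)$ lies in $\frac12B^{-1}E(p)$, and $|X|\le2$ by Lemma 1. Further, $2|\hat g(X)|\le\hat\psi(X)\le\langle X,q\rangle$. Put $q'=\nabla\hat g(X)$. By (3),

$$\hat\psi^*\big(\tfrac23(q\pm q')\big)\le\tfrac23\hat\psi_{\pm1}^*(q\pm q')\le\tfrac23\langle X,q\pm q'\rangle.$$

The point $\pm q'/3$ is the midpoint of $\frac23(q\pm q')$ and $-\frac23q$. Hence $\hat\psi^*(q'/3)+\hat\psi^*(-q'/3)\le\frac23\langle X,q\rangle+1$, and (4) bounds $q'$. ∎

Consequently, any two points $x',x''$ of a cell satisfy, for every dominated $g$,

$$|x''-x'|\le Cr,\qquad|g(x'')-g(x')-\langle\nabla g(x'),x''-x'\rangle|\le Cr^2.\tag{5}$$

A *piece* for $g$ is a Borel subset $W$ of a cell with $\operatorname{diam}\nabla g(W)<r$. Its trapezoidal error is

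$$\omega(W)=\sup_{x',x''\in W}\big|g(x'')-g(x')-\tfrac12\langle\nabla g(x')+\nabla g(x''),x''-x'\rangle\big|.$$

For $Y\subset Z$, put

$$\kappa_r(Y;g)=\inf\ r^{d-2}\sum_W\big(\omega(W)+r^3\big),$$

where the infimum is over finite covers of $Y$ by pieces.

Split a cell according to the cube, in a grid of side $r/(2\sqrt d)$, that contains $\nabla g$. By Lemma 2 this produces at most $Cr^{-d}\det B$ pieces. Thus (5) gives

$$\kappa_r(\mathcal C(x);g)\le C|E(p)|.\tag{6}$$

We shall show that for most cells $C$ can be replaced by an arbitrarily small number.

Let $H_s$ be a bounded Borel version of the Hessian of $\psi_s^*$. For $L\ge1$, define

$$N_{s,L}(p)=\{p'\in p+LE_s(p)\mid L^{-1}E_s(p)\subset E_s(p')\subset LE_s(p)\},$$

$$O_{s,L}(x,r)=\frac1{|E_s(p_s)|}\int_{N_{s,L}(p_s)}\|H_s(p')-H_s(p_s)\|\,dp'.$$

LEMMA 3. *For fixed $g$, $s$ and $L$, the function $O_{s,L}(\cdot,r)$ tends to zero in $\mu$-measure on bounded Borel sets $Y\subset Z$ as $r\to0$.*

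Proof. By Result 3, $\mu(Y')\le2^d|\nabla\psi_s(Y')|$ for Borel $Y'\subset Z$. So it suffices to show that the integral of $O_{s,L}$ over $p_s\in\nabla\psi_s(Y)$ tends to zero.

If $H_s$ is replaced by a bounded continuous function $H'$, this follows from dominated convergence, since $E_s(p_s)$ shrinks to $\{0\}$. If $p'\in N_{s,L}(p)$, then $p\in p'+L^2E_s(p')$ and $|E_s(p)|\ge L^{-d}|E_s(p')|$. By Fubini's theorem, the replacement therefore changes the integral by at most $(L^d+L^{3d})\|H_s-H'\|_{L^1}$, with the norm taken on a fixed ball. This can be made arbitrarily small. ∎

We need one elementary fact. Let $u$ be convex on an open convex set which is invariant under translation by $\mathbb Re$. Then

$$\text{if the distribution }\partial_e^2u\text{ is constant, then }\partial_eu\text{ is affine.}\tag{7}$$

Indeed, $u(X+te)=u(X)+t\,\partial_eu(X)+ct^2$ is convex in $X$ for each $t$. Letting $t\to\pm\infty$ shows that $\partial_eu$ is both convex and concave.

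LEMMA 4. *Let $x_j\in Z$ and $r_j\to0$. Suppose that $O_{s,L}(x_j,r_j)\to0$ for all $s\in\{1,\frac12,\frac13,\dots\}$ and all $L$. Then, at the scales $r_j$,*

$$\kappa_{r_j}(\mathcal C(x_j);g)\big/\,|E(\nabla\psi(x_j))|\to0.$$

Proof. It suffices to prove this along a subsequence of any given subsequence. Normalize at $x_j$, and assume that $r_jB_j^{-1}\to J$. We often omit the index $j$.

(i) *The limit functions.* By Result 2 we may assume that $\hat\psi$ epi-converges to a function $\bar\psi$. By (3), $\bar\psi^*\le1$ on $\mathbb B$, so $\bar\psi(X)\ge|X|-1$.

The set $\Omega=\operatorname{int}\operatorname{dom}\bar\psi$ is nonempty. Otherwise $\operatorname{dom}\bar\psi$ would lie in a hyperplane through $0$. Then $\bar\psi^*$ would vanish on a line through $0$ in the interior of its domain, contrary to (4).

By (3), the convex functions $\hat\psi_{\pm1}$ are eventually bounded on each compact subset of $\Omega$. So we may assume that $\hat g\to\bar g$ locally uniformly on $\Omega$. Outside $\overline\Omega$, every $\hat\psi_s$ tends to $+\infty$. By Result 2(c), $\hat\psi_s$ epi-converges to the closure $\bar\psi_s$ of the function equal to $\bar\psi+s\bar g$ on $\Omega$ and to $+\infty$ elsewhere.

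(ii) *Quadratic directions.* Fix $s\in\{1,\frac12,\dots\}$, and write $u_j=\hat\psi_s^*$ and $u=\bar\psi_s^*$. Let $\mathcal K\subset\operatorname{int}\operatorname{dom}u$ be compact, with $0\in\mathcal K$. For $q\in\mathcal K$ and large $j$, consider the sets

$$B^{-1}E_s(p_s+Bq)=\{h\mid u_j(q+h)+u_j(q-h)-2u_j(q)\le1\}.$$

They contain a fixed ball, by locally uniform convergence. They also lie in a fixed ball. If not, we would obtain $q\in\mathcal K$ and $h\ne0$ with $u(q+th)+u(q-th)-2u(q)\le1$ for all $t$. Then $u$ would be affine on a line, and $\Omega$ would be empty.

Hence, for some fixed $L$ and $C$, we have $p_s+B\mathcal K\subset N_{s,L}(p_s)$ and $|E_s(p_s)|\le C\det B$. The assumption now gives

$$\int_{\mathcal K}\|H_s(p_s+Bq)-H_s(p_s)\|\,dq\to0.$$

For $h\in\mathbb R^d$, put $\tau_j=r_jB_j^{-1}h$ and $\tau=Jh$. By (2), $\partial_{\tau_j}^2u_j(q)=\langle H_s(p_s+Bq)h,h\rangle$. Therefore $\partial_\tau^2u$ is constant on $\operatorname{int}\operatorname{dom}u$. This set is invariant under $\mathbb R\tau$, because

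$$u_j(q+t\tau_j)+u_j(q-t\tau_j)\le2u_j(q)+t^2|h|^2.$$

By (7), there are a vector $e=e_s(\tau)$ and numbers $\alpha,c$ such that

$$u(q+t\tau)=u(q)+t\langle e,q\rangle+\alpha t+ct^2.$$

Both sides are closed convex functions of $q$, so the identity extends from the interior of the domain to all $q$. Taking conjugates gives

$$\bar\psi_s(X)-t\langle\tau,X\rangle=\bar\psi_s(X-te)-\alpha t-ct^2.$$

Thus, for every $\tau\in\operatorname{range}J$,

$$\Omega+\mathbb Re_s(\tau)=\Omega,\qquad\partial_{e_s(\tau)}\bar\psi_s(X)=\langle\tau,X\rangle+\text{const}.\tag{8}$$

(iii) *A common splitting.* The linear span of $\{e_{1/i}(\tau)\mid i\ge i_0,\ \tau\in\operatorname{range}J\}$ decreases as $i_0$ increases. Fix $i_0$ from which on it is a constant subspace $R$, and consider only $s=1/i$ with $i\ge i_0$.

Let $e=e_s(\tau)$ and $e'=e_{s'}(\tau')$, with $s'<s$. By (8), both $\partial_e\partial_{e'}\bar\psi_s$ and $\partial_e\partial_{e'}\bar\psi_{s'}$ are constant. Hence so are $\partial_e\partial_{e'}\bar\psi$ and $\partial_e\partial_{e'}\bar g$. For each $s$ the vectors $e'$ with $s'<s$ span $R$, so this conclusion holds for all $e,e'\in R$.

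By (7), applied to $\bar\psi$ and $\bar\psi_1$, the functions $\partial_e\bar\psi$ and $\partial_e\bar g$ are affine for $e\in R$. Denote their gradients by $Ge$ and $G'e$. The maps $G,G':R\to\mathbb R^d$ are linear. Since $\bar\psi\ge|X|-1$, we have $\langle Ge,e\rangle>0$ for $e\ne0$. Moreover,

$$\langle(G+sG')e,e\rangle\ge\tfrac12\langle Ge,e\rangle,\qquad(G+sG')e_s(\tau)=\tau.$$

It follows that $e_s(\tau)$ stays bounded as $s\to0$, and so $\tau=\lim Ge_s(\tau)\in G(R)$. Then $G'e_s(\tau)=s^{-1}(\tau-Ge_s(\tau))\in G(R)$ as well. We have shown that

$$\operatorname{range}J\subset G(R),\qquad G'(R)\subset G(R).\tag{9}$$

Now $\mathbb R^d=R\oplus G(R)^\perp$. By (9), the mixed second derivatives of $\bar\psi_{\pm1}$ between these two summands vanish. Hence

$$\bar\psi_{\pm1}=P_\pm+v_\pm,$$

first on $\Omega$ and then everywhere by closure. Here $P_\pm$ are polynomials of degree at most two whose gradients lie in $G(R)$, and $v_\pm$ are closed convex functions invariant under $R$.

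(iv) *A null set.* Put $P=\frac12(P_+-P_-)$. On the $j$th cell define

$$\xi=\nabla(\hat g-P)(X),\qquad\sigma=(\hat g-P)(X)-\langle\xi,X\rangle.$$

By Lemma 2, the set $\Xi$ of all limit points of $(\xi,\sigma)$ as $j\to\infty$ is compact.

Consider a subsequence along which $X$, $\hat\psi_{\pm1}(X)$ and $\nabla\hat\psi_{\pm1}(X)$ converge. Fenchel's equality and Result 2(b) show that the limits are a point, the values of $\bar\psi_{\pm1}$ there, and subgradients there. So every point of $\Xi$ has the form

$$\tfrac12\big(q_+-q_-,\ v_-^*(q_-)-v_+^*(q_+)\big),\qquad q_\pm\in\partial v_\pm(X)\subset R^\perp.$$

In $\mathbb R\times R^\perp\times\mathbb R$, form the closed convex hull of $\{1\}\times\operatorname{epi}v_+^*$ and $\{0\}\times\operatorname{epi}v_-^*$. The segment from $(0,q_-,v_-^*(q_-))$ to $(1,q_+,v_+^*(q_+))$ lies in its supporting hyperplane

$$\{(t,q,c)\mid c=\langle X,q\rangle-tv_+(X)-(1-t)v_-(X)\}.$$

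By Result 1, $\Xi$ is therefore a null subset of $R^\perp\times\mathbb R$.

(v) *The cover.* Put $l=\dim R^\perp$, and let $\pi$ be the projection onto $R^\perp$ along $G(R)$. Then $\pi J=0$ and $\pi\xi=\pi\nabla\hat g$. By (iv), $\xi-\pi\xi\to0$ uniformly on the cells.

In a grid of side $\rho$ in $R^\perp\times\mathbb R$, let $n(\rho)$ be the number of cubes within distance $\rho$ of $\Xi$. Since $\Xi$ is compact and null, $\rho^{l+1}n(\rho)\to0$ as $\rho\to0$.

Fix $\rho$ and take $j$ large. Split the cell according to the $\rho$-cube containing $(\pi\xi,\sigma)$ and the cube of side $r/(2\sqrt d)$ containing $\nabla g$. The trapezoidal rule is exact for $P$, so the trapezoidal error of $g$ between two points of the cell is

$$r^2\big[\sigma'-\sigma+\tfrac12\langle\xi'-\xi,X+X'\rangle\big].$$

Each piece thus has $\omega\le C\rho r^2$.

In normalized gradient coordinates, the cubes of the second kind become disjoint parallelotopes, each of volume $(2\sqrt d)^{-d}r^d/\det B$. Those which occur lie in a fixed ball. Their images under $\pi$ have diameters tending to zero, because $\pi r_jB_j^{-1}\to0$. Hence at most $C\rho^lr^{-d}\det B$ of them occur together with any one $\rho$-cube. It follows that

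$$\kappa_{r_j}(\mathcal C(x_j);g)\le C\,n(\rho)\rho^l(\rho+r_j)\det B_j,$$

with $C$ independent of $\rho$ and $j$. Let $j\to\infty$ and then $\rho\to0$. ∎

LEMMA 5. *Let $Y\subset Z$ be a bounded Borel set. Then $\kappa_r(Y;g)$ is bounded uniformly over $r\le1$ and dominated $g$. For each $\eta>0$, the set $Y$ is an increasing union of sets $Y_k$ such that*

$$\limsup_{r\to0}\kappa_r(Y_k;g)\le\eta\qquad\text{for every }k\text{ and every dominated }g.$$

Proof. Call $p+\frac1{200}E(p)$ the core of $p$. Given $Y'\subset Y$, choose a maximal family of points $p_i\in\nabla\psi(Y')$ with disjoint cores $U_i$. The family is finite, and $\sum|U_i|\le C$.

For each $p\in\nabla\psi(Y')$, the core of $p$ meets some $U_i$. Lemma 1 then gives $E(p)\subset16E(p_i)$. For any $p'\in U_i$ it follows that

$$p-p'\in\tfrac{18}{200}E(p_i)\subset\tfrac12E(p').$$

Thus the cells $\mathcal C(x_i)$ cover $Y'$ for *every* choice of points $x_i\in Z$ with $\nabla\psi(x_i)\in U_i$. Taking $Y'=Y$ and using (6) proves the first assertion.

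Next choose an open set $U\supset\nabla\psi(Y)$ with $|U\setminus\nabla\psi(Y)|<\eta$. Let $Y_k$ consist of those $x\in Y$ for which $\nabla\psi(x)+E(\nabla\psi(x))\subset U$ at the scale $r=1/k$. These sets increase to $Y$ and do not depend on $g$.

Fix $g$, and call $x\in Y$ *good* if (6) holds with $\eta$ in place of $C$. There is an integer $L$ such that $x$ is good whenever $r\le1/L$ and $O_{1/i,L}(x,r)\le1/L$ for $i=1,\dots,L$. Otherwise a sequence of counterexamples would contradict Lemma 4. By Lemma 3, for small $r$ the points which are not good lie in a set of $\mu$-measure less than $\eta$.

Take $Y'=Y_k$ and $r\le1/k$ small, and choose $x_i$ good whenever possible. The cores for which this is impossible have total volume at most $2\eta$. Hence $\kappa_r(Y_k;g)\le C\eta$, where $C$ depends only on $\psi$ and $Y$. Finally, replace $\eta$ by $\eta/C$. ∎

## Transversality

THEOREM 1. *Let $\Theta$ be a family in $\mathbb R^N$.*

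(a) *For every closed proper convex $\varphi$, the parameters $w$ which occur in critical triples of defect at most $2$ form a null set.*

(b) *Suppose the defect is at least $2$ on a nonempty open set of triples. Then, for some finite strongly convex $\varphi$, the parameters of the critical triples form a set of full Hausdorff dimension. If the defect is at least $3$ on such an open set, $\varphi$ can be chosen so that this set of parameters has interior points.*

In particular, for a family of constant defect, the critical parameters are null for every convex function if and only if the defect is at most $2$.

Proof of (a). (i) *Reduction to a graph.* For large integers $k$, the function $\varphi_k=(\varphi^*+\delta_{k\mathbb B})^*$ is finite, and $\partial\varphi_k(x)\supset\partial\varphi(x)\cap k\mathbb B$. So each critical triple for $\varphi$ is critical for some $\varphi_k$. Adding $|x|^2$ does not change $V_\varphi$. We may therefore assume that $\varphi$ is finite and strongly convex.

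We follow the construction of Zajíček [15]. Take a critical triple, and put $j=\dim V_\varphi(x)$ and $d=N-j$. Split the coordinates as $x=(t,x'')\in\mathbb R^d\times\mathbb R^j$ so that $V_\varphi(x)$ projects isomorphically onto $\mathbb R^j$. The projection of $\partial\varphi(x)$ contains rational points $a_0$ and $a_i=a_0+\epsilon e_i$, $1\le i\le j$, where $\epsilon>0$ and the $e_i$ are the coordinate vectors. Define

$$g_i(t)=\min_{x''}\big[\varphi(t,x'')-\langle a_i,x''\rangle\big],\qquad\Gamma=\epsilon^{-1}(g_0-g_1,\dots,g_0-g_j).$$

The $g_i$ are finite and convex. At our point all these minima are attained at $x''$, so $x''=\Gamma(t)$. Also $\partial g_i(t)=\{p\mid(p,a_i)\in\partial\varphi(x)\}$ is a single point, and the differences of the points $(\nabla g_i(t),a_i)$ span $V_\varphi(x)$.

Put $\psi=|t|^2+2j\epsilon^{-1}\sum_{i=0}^jg_i$. Then $t\in Z$, and $g^\lambda=\langle\lambda,\Gamma\rangle$ is dominated for every unit vector $\lambda\in\mathbb R^j$. After scaling $\zeta$, we have

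$$x=(t,\Gamma(t)),\qquad\nu=(-\nabla g^\lambda(t),\lambda),\qquad|\lambda|=1.\tag{10}$$

There are only countably many choices of the splitting and of the $a_i$, so we fix one. We may also confine $t$ to a bounded Borel set $Y\subset Z$, and $(w,y,\zeta)$ to a small product of balls about a triple of defect at most $2$. We take this product so small that two properties hold on a neighbourhood of its closure.

- If $N>2$, some $N-2$ components of $(x,\nu)$, together with some components of $w$, are bi-Lipschitz coordinates for $w$, uniformly in $(y,\zeta)$.
- For a fixed unit vector $\beta$, we have $\langle\zeta,D_w\Theta\,\beta\rangle\ge c>0$.

(ii) *One piece.* Let $\Lambda$ be a Borel subset of the unit sphere of $\mathbb R^j$ with diameter at most $Cr$. Let $\lambda_0\in\Lambda$, and let $W$ be a piece for $g^{\lambda_0}$. Denote by $\mathcal E$ the set of $w$ occurring in those of our triples which satisfy (10) with $t\in W\cap Y$ and $\lambda\in\Lambda$. It is a projection of a Borel set, hence measurable. We claim that, for small $r$,

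$$|\mathcal E|\le Cr^{N-3}\big(\omega(W)+r^3\big).\tag{11}$$

By (5) and (10), the pair $(x,\nu)$ varies by $O(r)$ over these triples. By (1), so does $(y,\zeta)$. Freeze $(y,\zeta)$ at one of its values. The map $w\mapsto(x,\nu)$ then sends the $r$-neighbourhood of $\mathcal E$ into a ball of radius $Cr$. So this neighbourhood has measure at most $Cr^{N-2}$. Consequently the orthogonal projection of $\mathcal E$ onto $\beta^\perp$ has measure at most $Cr^{N-3}$.

Now take two of the triples, with $\tilde w=w+\alpha\beta$. Taylor's formula in $y$, applied to (1), gives

$$\begin{aligned}\langle\nu+\tilde\nu,\tilde x-x\rangle={}&\langle\zeta,\Theta(\tilde w,\tilde y)-\Theta(w,\tilde y)\rangle+\langle\tilde\zeta,\Theta(\tilde w,y)-\Theta(w,y)\rangle\\&+O(r^2|\alpha|+r^3).\end{aligned}$$

The two second-order terms have opposite signs and cancel up to the stated error. By the choice of $\beta$,

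$$|\alpha|\le C\big(|\langle\nu+\tilde\nu,\tilde x-x\rangle|+r^3\big).$$

On the other hand, (10) gives

$$\begin{aligned}\langle\nu+\tilde\nu,\tilde x-x\rangle={}&\langle\lambda,\Gamma(\tilde t)-\Gamma(t)-D\Gamma(t)(\tilde t-t)\rangle\\&+\langle\tilde\lambda,\Gamma(\tilde t)-\Gamma(t)-D\Gamma(\tilde t)(\tilde t-t)\rangle.\end{aligned}$$

By (5), replacing $\lambda$ and $\tilde\lambda$ by $\lambda_0$ changes the right side by $O(r^3)$. It then becomes twice the trapezoidal error of $g^{\lambda_0}$. Thus $|\alpha|\le C(\omega(W)+r^3)$, and Fubini's theorem proves (11).

(iii) *Summation.* Partition the sphere into Borel sets $\Lambda$ of diameter at most $Cr$ and measure at least $r^{j-1}/C$. For $j=1$ we use counting measure.

If $d=0$, the argument in (ii) applies with $W$ a point and $\omega(W)=0$. The total measure is then at most $Cr^{1-N}r^N$, which tends to zero.

If $d\ge1$, take the sets $Y_k$ of Lemma 5. A finite cover by pieces for $g^\lambda$ remains one for nearby $\lambda$, and its errors vary continuously. So $\kappa_r(Y_k;g^\lambda)$ is upper semicontinuous in $\lambda$. In each $\Lambda$ choose $\lambda_0$ at which this function does not exceed its mean over $\Lambda$. Since $N-3=(d-2)+(j-1)$, summing (11) shows that the parameters arising from $t\in Y_k$ have outer measure at most

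$$C\int_{|\lambda|=1}\kappa_r(Y_k;g^\lambda)\,d\lambda.$$

Let $r\to0$. By Lemma 5 and the reverse Fatou lemma, this outer measure is at most $C\eta$, with $C$ independent of $k$ and $\eta$. Lebesgue outer measure is continuous along increasing unions, so the same bound holds for $Y$. As $\eta$ is arbitrary, (a) follows.

Proof of (b). (i) *Functions with many critical values.* We use a standard construction, whose idea goes back to Whitney [14]. Let $l\in\{2,3\}$ and $0<\theta<\frac12$. Place $2^l$ disjoint closed cubes of side $\theta$, numbered $0,\dots,2^l-1$, in the open unit cube of $\mathbb R^l$. Repeat this pattern inside each of them, and so on.

Let $\gamma_0$ be smooth, compactly supported in the open unit cube, and equal to $i$ near the $i$th subcube. For every $k\ge0$, transplant $\theta^{2k}\gamma_0$ to each cube of generation $k$, and let $\gamma$ be the sum. The Hessians of the summands are uniformly bounded and have disjoint supports, so $\gamma\in C^{1,1}$. On the limiting Cantor set $\nabla\gamma=0$, and $\gamma$ takes there all the values

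$$\sum_{k\ge0}i_k\theta^{2k},\qquad i_k\in\{0,\dots,2^l-1\}.$$

For $l=3$ and $\theta^2=\frac18$ these values fill an interval. For $l=2$ they form a set of dimension $\log4/\log\theta^{-2}$, which tends to $1$ as $\theta\uparrow\frac12$. Place rescaled copies for a sequence $\theta\uparrow\frac12$ in disjoint squares of a bounded region, each multiplied by a constant that makes its Hessian at most $1$ in norm. Their sum is $C^{1,1}$, and its critical values have dimension $1$.

(ii) *A smooth function adapted to the family.* After shrinking the open set, we may assume that the defect is a constant $c$, with $c\ge2$ or $c\ge3$ respectively. The map $(w,y,\zeta)\mapsto(x,\nu)$ has rank $2N-c$. So locally its image is a submanifold $\mathcal I\subset T^*\mathbb R^N$ of codimension $c$.

Fix a base triple, with parameter $w_0$ and image $(x_0,\nu_0)$. At this image point let $I$ be the tangent space of $\mathcal I$, and let $I^\circ$ be its symplectic orthogonal. Let $L_0$ be the tangent space of the conormal bundle of the member $w_0$, and let $L_1$ be the vertical subspace.

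Since $L_0\subset I$ is Lagrangian, $I^\circ\subset L_0$. The same holds at every point, so $\mathcal I$ is coisotropic. Surjectivity of $D_w\Theta$ gives $I+L_1=\mathbb R^{2N}$, that is, $I^\circ\cap L_1=\{0\}$.

In the symplectic space $I/I^\circ$, choose a Lagrangian subspace transversal to the images of both $L_0$ and $L_1\cap I$. Its inverse image $L_2\subset I$ is Lagrangian, and

$$L_2\cap L_1=\{0\},\qquad L_2+L_0=I.$$

By Result 4, $\mathcal I$ contains a Lagrangian submanifold tangent to $L_2$. By the first equality, it is locally the graph of $\nabla u$ for a smooth function $u$ with $u(x_0)=0$.

By the second equality, the nearby triples satisfying $\nu=\nabla u(x)$ form a manifold $\mathcal T$, whose projection to $w$ is a submersion with fibres of dimension $c$. On each fibre $x$ is an immersion, since it determines $\nu$, $y$ and $\zeta$ smoothly. So there is an affine map $t:\mathbb R^N\to\mathbb R^c$, with $t(x_0)=0$, such that $(w,t(x))$ are local coordinates on $\mathcal T$. On $\mathcal T$ we have

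$$du=\langle\nu,dx\rangle=\langle\zeta,D_w\Theta\,dw\rangle.$$

Hence $u(x)=u_0(w)$ there, for a smooth function $u_0$ with nonzero gradient.

(iii) *The convex function.* Regard the appropriate $\gamma$ from (i) as a function on $\mathbb R^c$. Rescale it so that the critical points and values constructed there lie near $0$. Let $\chi$ be a smooth cutoff equal to $1$ near $x_0$, and put

$$\rho(x)=\chi(x)\big(u(x)-\gamma(t(x))\big),\qquad\varphi(x)=C|x|^2+|\rho(x)|.$$

Since $\rho\in C^{1,1}$, for large $C$ the function $\varphi$ is the maximum of two strongly convex functions.

Suppose $u_0(w)=\gamma(t)$, where $t$ is one of our critical points. At the point of $\mathcal T$ with coordinates $(w,t)$ we have $\rho(x)=0$ and $\nabla\rho(x)=\nu$. Thus $\partial\varphi(x)=2Cx+[-\nu,\nu]$, and the triple is critical. Near $w_0$, the critical parameters therefore contain the inverse image, under the submersion $u_0$, of a set of dimension $1$ or of an interval, respectively. ∎

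## Duality

THEOREM 2. *Let $\Phi$ and $\Psi$ be closed proper convex functions on $\mathbb C^n$ and $\mathbb C^m$. For almost every $A\in\mathbb C^{m\times n}$, the following hold for all $b\in\mathbb C^m$.*

(i) *If Problem Q has two distinct feasible points, then $b\in\operatorname{int}(A\operatorname{dom}\Phi-\operatorname{dom}\Psi)$.*

(ii) *If Problem Q has two distinct optimal solutions, then every optimal solution $z$ minimizes $\Phi$ on $\mathbb C^n$, and $Az-b$ minimizes $\Psi$ on $\mathbb C^m$.*

Proof. Consider the family $\Theta(A,y)=A^Hy$, $y\ne0$, in $\mathbb C^n\times\mathbb C^m$. Here

$$N=2(m+n),\qquad x=(A^Hy,y),\qquad\nu=(\zeta,-A\zeta).$$

The kernel of the real-linear map $A\mapsto(A^Hy,A\zeta)$ has real dimension $2(m-1)(n-1)$. Its rank is therefore $2(m+n-1)$, and the defect is $2$.

Put $\varphi(\xi,y)=\Phi^*(\xi)+\Psi^*(-y)$. Suppose that for some $b$ and some $y\ne0$ the relations

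$$A^Hy\in\partial\Phi(z),\qquad-y\in\partial\Psi(Az-b)\tag{12}$$

hold at two distinct points $z$ and $z'$. Then $(z,b-Az)$ and $(z',b-Az')$ both belong to $\partial\varphi(A^Hy,y)$. So the triple $(A,y,z-z')$ is critical, and by Theorem 1(a) the matrix $A$ lies in a null set. We exclude this set. We also exclude the corresponding null set for the indicator functions of the closures of $\operatorname{dom}\Phi$ and $\operatorname{dom}\Psi$.

(i) If $b$ is not an interior point, there is $y\ne0$ such that $\langle y,Az-v\rangle\le\langle y,b\rangle$ for all $z\in\operatorname{dom}\Phi$ and $v\in\operatorname{dom}\Psi$. Equality holds when $z$ is feasible and $v=Az-b$. Thus every feasible $z$ satisfies (12) for the two indicator functions, and there is at most one such $z$.

(ii) The optimal value is a convex function of the right-hand side. It is finite at $b$, and by (i) $b$ is interior to its domain. So it has a subgradient $y$ at $b$. This $y$ satisfies (12) at every optimal solution. Since there are two such solutions, $y=0$, and (12) becomes the assertion. ∎

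THEOREM 3. *Fix $M$, $S$ and $T$. For almost every $A\in\mathbb C^{m\times n}$, the following holds for all $b$, $f$ and $K$. If Problem P has more than one feasible point and $z^0$ is an optimal solution, then there is $v^0$ such that $(z^0,v^0)$ is optimal for Problem D, and the two optimal values are equal.*

*If $f$ and $K$ are fixed as well, then for almost every $A$ and all $b$, Problem P has at most one optimal solution unless its optimal value is $\min_TF$.*

Proof. Problem P is Problem Q with $\Phi=F+\delta_T$ and $\Psi=\delta_{S-M}$. So the last assertion follows from Theorem 2(ii).

For the first, apply Theorem 2(i) to $\delta_T$ and $\delta_{S-M}$. Outside a null set depending only on $M$, $S$ and $T$, the existence of two feasible points implies $b\in\operatorname{int}(AT-S+M)$. As in the preceding proof, there is then a vector $v^0=y$ satisfying (12) at $z^0$.

Since $F$ is finite, the first relation in (12) yields $k\in K$ with

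$$\langle k,z^0\rangle=h_K(z^0),\qquad\nabla f(z^0)+k-A^Hv^0\in T^*,\qquad\langle\nabla f(z^0)+k-A^Hv^0,z^0\rangle=0.$$

The second relation says that $Az^0-b$ minimizes $\langle v^0,\cdot\rangle$ on $S-M$. Hence

$$v^0\in S^*,\qquad\langle v^0,Az^0-b\rangle=-h_M(v^0).$$

Thus $(z^0,v^0)$ is feasible for Problem D, and its objective value is

$$F(z^0)-\langle v^0,Az^0-b\rangle-h_M(v^0)=F(z^0).$$

By the weak duality theorem ([7], Theorem 2), no feasible value of Problem D exceeds a feasible value of Problem P. So $(z^0,v^0)$ is optimal. ∎

Problem Q makes sense over the quaternions $\mathbb H$, as do Problems P and D for linear $f$.

THEOREM 4. (i) *Let $0<m<n$ and $\Psi=\delta_{\{0\}}$. There is a differentiable convex $\Phi:\mathbb C^n\to\mathbb R$ for which the matrices violating Theorem 2(ii) for some $b$ form a set of Hausdorff dimension $2mn$. Over $\mathbb H$, there is such a $\Phi$ for which this set has interior points.*

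(ii) *Over $\mathbb H$, with $m=2$ and $n=1$, there are $M$, $S$ and $T$ for which the duality assertion of Theorem 3 fails on a nonempty open set of matrices.*

Proof. (i) Let $\mathbb K=\mathbb C$ or $\mathbb H$. In $\mathbb K^n$ consider the family $\Theta(w,y)=wy$, where $w\in\mathbb K^{(n-m)\times m}$ and $y\ne0$. The count used for Theorem 2 shows that its defect is $\dim_{\mathbb R}\mathbb K$. Take $\varphi$ from Theorem 1(b), and put $\Phi=\varphi^*$. This function is finite and differentiable.

Let $(w,y,\zeta)$ be critical, and let $A=U(w^H,\ I)$ with $U$ invertible. Then $0\ne x\in\operatorname{range}A^H$ and $A\nu=0$. There are distinct $z,z'\in\partial\varphi(x)$ with $z-z'\in\mathbb R\nu$, and $\nabla\Phi(z)=\nabla\Phi(z')=x$. Both points solve Problem Q with $b=Az$, and neither minimizes $\Phi$. Since $(U,w)\mapsto A$ is a diffeomorphism onto an open set, (i) follows.

(ii) Identify $\mathbb R^7$ with the hyperplane $\{(x_1,x_2)\in\mathbb H^2\mid\operatorname{Re}x_2=1\}$. The family with members $\{(wy,y)\mid\operatorname{Re}y=1\}$, $w\in\mathbb H$, has defect $7-4=3$. Take $\varphi$ from Theorem 1(b). The subgradients used in its construction lie in some ball $k\mathbb B$. With $\operatorname{Re}x_2$ as the last real coordinate, put

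$$M=\operatorname{conv}\{(q,-\varphi^*(q))\mid|q|\le k\}+\mathbb B\subset\mathbb H^2.$$

For each $w$ in an open set, some point $x$ of the corresponding member exposes a face of $M$ containing a segment orthogonal both to $x$ and to the tangent space of that member. These span the quaternionic line $\{(wy,y)\mid y\in\mathbb H\}$. This line is $\ker A^H$ for $A=(1,-\bar w)^t\alpha$ with any $\alpha\ne0$. The segment is therefore parallel to $\operatorname{range}A$, and these matrices $A$ form an open set.

Let $b$ be a point of the segment, and take $S=\{0\}$, $T=\mathbb H$, $K=\{0\}$ and $f=z$. The feasible set is compact and has more than one point. Let $z^0$ be optimal.

A dual solution $v$ with the same value would satisfy $A^Hv=1$ and $\langle v,b-Az^0\rangle=h_M(v)$. So $v$ would be an outer normal of $M$ at $b-Az^0$. The vector $x$ is also an outer normal there, and $M$ is smooth because it has a ball as a summand. Hence $v$ would be a real multiple of $x$, giving $A^Hv=0$, a contradiction. ∎

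## Special cases

If $M$ is the unit ball of $\mathbb C^2$, $S=\{0\}$, $T=\mathbb C$, $K=\{0\}$ and $f=z$, the dual constraint is $A^Hv=1$. The hypothesis of [7] then requires $v/|v|\in b-A\mathbb C$ for all such $v$, and this fails for every $A\ne0$ and every $b$. If $b$ is a unit vector orthogonal to $A\mathbb C$, the only feasible point is $0$, while every dual value $\langle b,v\rangle-|v|$ is negative. So the exception for a single feasible point in Theorem 3 cannot be removed.

If $\Phi$ has at most one minimizer, Theorem 2 gives at most one optimal solution for almost every $A$ and all $b$, with no further exception. This covers any fixed norm penalty combined with any fixed closed proper convex loss or constraint. Examples are the complex $\ell_1$ norm, group norms and the nuclear norm.

If $\Phi=0$ and $\Psi=\delta_{-M}$, where $M\subset\mathbb C^m$ is a convex body and $n<m$, Theorem 2(i) gives a complex form of the theorems of [1] and [16]. For almost every complex subspace of dimension $n$, each translate which meets $M$ but not its interior meets $M$ in exactly one point.

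If $\mathbb C$ is replaced by $\mathbb R$, the defect in the proof of Theorem 2 is $1$, and the theorem remains true. With a polyhedral norm penalty and squared loss it gives the almost-everywhere uniqueness result of [12].

If $\Theta(w,y)=w\in\mathbb R$ with $y\in\mathbb R^2$, the defect is $2$. Take $\varphi(t,y)=\max\{g_1(y),\,g_2(y)+t\}$, with $g_1$ and $g_2$ finite and convex. Theorem 1(a) shows that the values of $g_1-g_2$ at points where $\partial g_1$ meets $\partial g_2$ form a null set. This gives the planar Morse–Sard theorem for differences of convex functions [9].
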